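# How many commodities does a flow formulation need to eliminate subtours?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical multicommodity flow formulations of the asymmetric traveling salesman problem on $n$ nodes imply all Dantzig–Fulkerson–Johnson (DFJ) constraints, using at least $n-1$ commodities and cubic size. We ask how many commodities are really needed. We study flow systems in which the commodities on an arc are coupled by an arbitrary convex constraint, the same for all arcs, and the net supplies of the nodes obey arbitrary convex constraints. We construct a linear system of this kind, with $O(s\log^2 n)$ commodities and size $O(sn^2\log^2 n)$, that implies the DFJ cut constraints for all sets of at most $s$ nodes. Conversely, a flow system that implies these constraints without the degree equations needs $s$ commodities. In this setting exactly $n-1$ commodities are needed for all sets. With one fewer, some cut can drop to $1/2$, and with $k$ commodities some cut can drop to $O((k\log n)^2n^{-1/4})$. For $n\ge20$ and $k\le n/2-1$, the value $1/2$ is reached even when all degrees are fixed at $1+2/n$. We also prove a conjecture of Bektaş and Gouveia: clique constraints on $4$ to $n-2$ nodes define facets of their local Miller–Tucker–Zemlin polyhedra.

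*Keywords:* Asymmetric traveling salesman problem; Subtour elimination constraints; Multicommodity flows; Projection; Borsuk–Ulam theorem

## 1. Introduction

Let $(V,A)$ be the complete directed graph on $V=\{1,\dots,n\}$, with $n\ge3$ and arc costs $c_{ij}$. The asymmetric traveling salesman problem (ATSP) asks for a cheapest Hamiltonian circuit, or *tour*. For a nonempty proper subset $S$ of $V$, let $\delta^+(S)$, $\delta^-(S)$ and $A(S)$ be the sets of arcs that leave $S$, enter $S$ and lie inside $S$. Most formulations use binary arc variables $x_{ij}$ with the degree equations

$$x(\delta^+(i))=x(\delta^-(i))=1\qquad\forall i\in V. \tag{1.1}$$

Dantzig, Fulkerson, and Johnson (1954) exclude subtours by the CLIQUE constraints

$$x(A(S))\le |S|-1, \tag{1.2}$$

which under (1.1) are equivalent to the CUT constraints

$$x(\delta^+(S))\ge1. \tag{1.3}$$

These are exponentially many, and compact formulations replace them by constraints on additional variables.

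### 1.1. Node variables and flow variables

Miller, Tucker, and Zemlin (1960) introduce a position $u_i$ for each node other than node 1 and write

$$u_i-u_j+(n-1)x_{ij}\le n-2\qquad\forall i\ne j\in V\setminus\{1\}. \tag{1.4}$$

The lifting of (1.4) by Desrochers and Laporte (1991) implies CLIQUE for two nodes. Bektaş and Gouveia (2014) found $\Theta(n^3)$ inequalities in the same space that imply CLIQUE for three nodes. They showed that their approach stops at four nodes, and conjectured the same for larger sets.

Flow variables go further. The single commodity of Gavish and Graves (1978) gives weakened CUT constraints with quadratic size. The formulations of Wong (1980) and Claus (1984) give all CUT constraints, the latter with $n-1$ commodities, and have cubic size. Padberg and Sung (1991) and Öncan, Altınel, and Laporte (2009) compare these models, and Angulo and Morán (2024) study parametric families of the smaller ones. We know of no earlier formulation of subcubic size that implies CLIQUE even for all three-node sets.

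Superquadratic size bounds are known for the spanning tree polytope (Pelleriti & Pokutta, 2026; Pokutta, 2026). They concern formulations that admit every spanning tree, whereas ours need only admit tours.

### 1.2. Motivation

Bektaş and Gouveia tried to gain CLIQUE constraints one cardinality at a time. We pursue the same aim with flows:

*How many commodities are needed to imply the subtour elimination constraints for all sets of at most $s$ nodes?*

A *flow system with $k\ge1$ commodities* is a pair of nonempty convex sets $Z\subseteq\mathbb R^k$ and $D\subseteq(\mathbb R^k)^V$. It has a vector $z_{ij}\in\mathbb R^k$ on each arc and the constraints

$$z_{ij}\in x_{ij}Z,\qquad y_i=\sum_j z_{ij}-\sum_j z_{ji},\qquad (y_1,\dots,y_n)\in D. \tag{1.5}$$

Call $x\ge0$ *balanced* if $x(\delta^+(i))=x(\delta^-(i))$ for every $i$, and call this common value the *degree* of $i$. Let $P(Z,D)$ be the convex set of balanced $x$ for which (1.5) has a solution. The system is *valid* if $P(Z,D)$ contains every tour. It *implies* an inequality if the inequality holds on $P(Z,D)$. Thus implication does not use (1.1), as is appropriate when nodes may be revisited.

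In the models of Gavish and Graves and of Claus, $Z$ is a box and $D$ is a point. The definition also allows shared capacities, negative flows, variable supplies, and any number of further variables and convex constraints attached to the supplies. Our results for valid flow systems are as follows.

- To imply CUT for all sets of at most $s$ nodes, $O(s\log^2n)$ commodities suffice and $s$ are necessary (Theorems 1 and 2). The resulting formulation has subcubic size whenever $s=o(n/\log^2n)$.
- To imply all CUT constraints, $n-1$ commodities are necessary, so Claus's count is optimal. With fewer, some cut can take the value $1/2$ (Theorem 2).
- With $k$ commodities, some cut can take a value $O((k\log n)^2n^{-1/4})$ (Theorem 3).

Section 2 settles the conjecture on node variables. Section 3 gives the new formulations and Section 4 the lower bounds. Section 5 discusses linear programming (LP) bounds, and Section 6 concludes.

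## 2. The polyhedra in the $(x,u)$ space

For a set $S$ of $s$ nodes, Bektaş and Gouveia consider the polytope $\mathcal P^s_{DL}$. It is the convex hull of the points $(x,u)\in\{0,1\}^{A(S)}\times[0,n-2]^S$ in which at most one chosen arc enters each node, at most one leaves it, and $u_j=u_i+1$ whenever $x_{ij}=1$. They treat $s=4$ by a rank computation.

**Proposition 1.** *For $4\le s\le n-2$, inequality (1.2) defines a facet of $\mathcal P^s_{DL}$.*

**Proof.** The points with at most one arc show that the polytope is full-dimensional. Suppose $a\cdot x+b\cdot u$ is constant on the face defined by (1.2). Each ordering $\pi$ of $S$ gives a path $x^\pi$ and a vector $u^\pi$ of positions $0,\dots,s-1$. Both $(x^\pi,u^\pi)$ and $(x^\pi,u^\pi+\mathbf 1)$ lie on the face, so $\sum_i b_i=0$.

Let $W$ be the space of vectors $w$ for which $w\cdot u^\pi$ is an affine function of $x^\pi$. It contains $b$ and $\mathbf 1$, and is invariant under permutations of $S$. If $b_i\ne b_j$, then exchanging these coordinates and subtracting gives $e_i-e_j\in W$. Hence all such differences lie in $W$, and so does $e_i$.

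Thus $u_i^\pi$ is affine in $x^\pi$. Averaging its expression over the permutations that fix $i$ shows that $u_i^\pi$ depends only on the in-degree and out-degree of $i$ in the path. This is false, since positions 1 and 2 are both interior when $s\ge4$. Therefore $b=0$.

Deleting any arc of a Hamiltonian circuit of $S$ leaves a Hamiltonian path, so $a$ is constant along every such circuit. Two arcs therefore have equal coefficients if they are node-disjoint or form a path on three nodes. For $s\ge4$ these relations connect all arcs, so $a$ is constant. □

A finite system of inequalities valid for $\mathcal P^s_{DL}$ can thus imply (1.2) only by containing a positive multiple of it. We turn to flow variables.

## 3. Flow systems with few commodities

### 3.1. Isolating constraints

Let $T\subseteq V$ be a set of at least two *terminals*, and say that $T$ *isolates* $S$ if $|S\cap T|=1$. Put $b=\lceil\log_2|T|\rceil$ and give the terminals distinct labels $\chi_r\in\{-1,1\}^b$. Consider the flow system with $b$ commodities defined by

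$$\|z_{ij}\|_1\le x_{ij}\qquad\forall(i,j)\in A, \tag{3.1}$$

$$y_i=0\quad\forall i\notin T,\qquad\quad \chi_r\cdot y_r\ge2\quad\forall r\in T. \tag{3.2}$$

Splitting each flow into its positive and negative parts makes this a linear system of size $O(bn^2)$.

To satisfy it for a tour, cut the tour at the terminals. On the segment from $r$ to $r'$, choose a coordinate $h$ in which the two labels differ, and send $\chi_r(h)$ units of commodity $h$. The segment contributes 1 to the inequality of each of its ends.

**Proposition 2.** *A balanced $x$ extends to a solution of (3.1) and (3.2) if and only if it satisfies CUT for every set isolated by $T$.*

**Proof.** If $S\cap T=\{r\}$, then

$$2\le\chi_r\cdot\sum_{i\in S}y_i=\sum_{a\in\delta^+(S)}\chi_r\cdot z_a-\sum_{a\in\delta^-(S)}\chi_r\cdot z_a\le2x(\delta^+(S)).$$

Conversely, suppose $x$ satisfies these CUT constraints but does not extend. Strictly separate the supply vectors allowed by (3.1) from the polyhedron (3.2) by a functional $\sum_i p_i\cdot y_i$. Since it is bounded below on (3.2), we have $p_r=\lambda_r\chi_r$ with $\lambda_r\ge0$ for $r\in T$, and

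$$\sum_{(i,j)\in A}x_{ij}\|p_i-p_j\|_\infty<2\sum_{r\in T}\lambda_r. \tag{3.3}$$

Distinct labels give $\|p_r-p_{r'}\|_\infty=\lambda_r+\lambda_{r'}$. Define

$$f_r(i)=\max\{0,\lambda_r-\|p_i-p_r\|_\infty\}.$$

If $r\ne r'$ and $f_r(i),f_{r'}(j)>0$, the triangle inequality yields $f_r(i)+f_{r'}(j)\le\|p_i-p_j\|_\infty$. In particular, the functions $f_r$ have disjoint supports. As each is 1-Lipschitz in $p_i$, it follows that

$$\sum_{r\in T}|f_r(i)-f_r(j)|\le\|p_i-p_j\|_\infty.$$

For $0\le\theta<\lambda_r$, the set $\{i:f_r(i)>\theta\}$ meets $T$ exactly in $r$. Integrating its CUT constraint over $\theta$ gives $\sum x_{ij}|f_r(i)-f_r(j)|\ge2\lambda_r$. Summing over $r$ contradicts (3.3). □

The converse is a form of the fractional multiflow theorem of Lovász (1976) and Cherkassky (1977), proved here by the standard duality argument. Binary labels, and the sampling of terminals used next, come from the isolating-cut method of Li and Panigrahi (2020).

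### 3.2. Choosing the terminal sets

Imposing several flow systems together gives a flow system, whose sets $Z$ and $D$ are Cartesian products.

**Theorem 1.** *Let $1\le s\le n-1$ and $0<\varepsilon<1$. There are valid flow systems with*

*(a) $O(s\log^2n)$ commodities that imply CUT for all sets of at most $s$ nodes;*

*(b) $O(\log^2n\,\log(n/\varepsilon))$ commodities that imply CUT for all but a fraction at most $\varepsilon$ of the sets of each cardinality.*

*Each is a linear system with $O(kn^2)$ variables and constraints, where $k$ is its number of commodities.*

**Proof.** For balanced $x$, a set and its complement have the same CUT constraint, so we consider only sets with $|S|\le n/2$. Let $\ell=\lceil\log_2n\rceil$. A *sample at level $j$* contains each node independently with probability $2^{-j}$. We impose (3.1) and (3.2) for each sample drawn that has at least two nodes, using at most $\ell$ commodities each time.

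Assign to $S$ the level $j=\max\{1,\lceil\log_2|S|\rceil\}$, so that $\rho=2^{-j}|S|\in[1/2,1]$. A sample at this level meets $S$ exactly once with probability

$$\rho(1-2^{-j})^{|S|-1}\ge\rho e^{-\rho}\ge e^{-1/2}/2.$$

Independently, it meets $V\setminus S$ with probability at least $1-e^{-1/2}$. The product exceeds $1/9$. By Proposition 2,

$$\Pr[\,6R\text{ samples at the level of }S\text{ fail to imply CUT for }S\,]\le(8/9)^{6R}\le2^{-R}. \tag{3.4}$$

For (a), take $R=2^j\ell+j+1$ at each level $j\le\max\{1,\lceil\log_2s\rceil\}$. At most $2^{2^j\ell}$ sets have level $j$, so all required constraints are implied with probability at least $1/2$. There are $O(s\ell)$ samples.

For (b), take $R=\lceil\log_2(2n/\varepsilon)\rceil$ at each level $j\le\ell$. By Markov's inequality, the fraction missed in a given cardinality exceeds $\varepsilon$ with probability at most $1/(2n)$. A union bound completes the proof. □

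Some remarks are in order.

- Adding (1.1), (1.4) and integrality gives an exact ATSP formulation of size $O(sn^2\log^2n)$ whose relaxation satisfies CLIQUE for all sets of at most $s$ nodes.
- On a connected graph with $m$ arcs, the size is $O(sm\log^2n)$.
- The samples in (a) form a selective family. Their number is the familiar probabilistic bound for such families (Clementi, Monti, & Silvestri, 2003; Komlós & Greenberg, 1985).

## 4. Lower bounds

### 4.1. Fewer than $n-1$ commodities

We use the Borsuk–Ulam theorem: a continuous map $F$ from the unit sphere of $\mathbb R^{k+1}$ to $\mathbb R^k$ with $F(-\theta)=-F(\theta)$ has a zero (see Matoušek, 2003). Our use of it is related to the polytopal version of Bajmóczy and Bárány (1979). It produces two mixtures of tours in which equal flows cross a cut in opposite directions, and we then cancel these crossings.

**Theorem 2.** *Let $(Z,D)$ be a valid flow system with $k$ commodities. Let $V_1,\dots,V_q$ be a partition of $V$ into nonempty parts, and let $r$ be an integer with $1\le r\le q-k-1$. Then there are a union $S$ of between $r$ and $r+k$ parts and a point $x\in P(Z,D)$ with $x(\delta^+(S))=1/2$.*

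**Proof.** For each ordering $\pi$ of $1,\dots,q$, fix a tour $H_\pi$ that visits the parts one after another in that order, and fix a solution of (1.5) for it. The *closing arc* of $H_\pi$ goes from the last part to the first. Let $w_\pi\in Z$ be its flow, and let $\bar\pi$ denote the reverse ordering.

For a unit vector $\theta\in\mathbb R^{k+1}$, give part $a$ the height

$$\xi_a(\theta)=\theta_1a+\theta_2a^2+\dots+\theta_{k+1}a^{k+1}.$$

This is a nonconstant polynomial in $a$, so no $k+2$ heights coincide. With the heights sorted decreasingly, there is thus a positive gap between positions $h$ and $h+1$ for some $h\in\{r,\dots,r+k\}$. By compactness, the largest of these gaps is at least some $\gamma>0$ independent of $\theta$. Define

$$m_\pi(\theta)=\max\Big\{0,\ \gamma+\min_{a<b}\big(\xi_{\pi(a)}(\theta)-\xi_{\pi(b)}(\theta)\big)\Big\},$$

$$F(\theta)=\sum_\pi m_\pi(\theta)(w_\pi-w_{\bar\pi}).$$

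Since $m_\pi(-\theta)=m_{\bar\pi}(\theta)$, the continuous map $F$ is odd. Fix a zero $\theta$. An ordering by decreasing height has $m_\pi(\theta)>0$, so we can normalize these numbers to weights $\mu_\pi$ of sum 1. They satisfy

$$\sum_\pi\mu_\pi w_\pi=\sum_\pi\mu_\pi w_{\bar\pi}. \tag{4.1}$$

Choose $h\in\{r,\dots,r+k\}$ with a gap of at least $\gamma$, and let $S$ be the union of the $h$ highest parts. If $\pi$ places another part before one of these, then $\mu_\pi=0$. Hence, whenever $\mu_\pi>0$, each of $H_\pi$ and $H_{\bar\pi}$ enters and leaves $S$ exactly once. The closing arc of $H_\pi$ enters $S$, and that of $H_{\bar\pi}$ leaves it.

Average the solutions for these tours, giving $H_\pi$ and $H_{\bar\pi}$ weight $\mu_\pi/2$ each. By convexity the average satisfies (1.5). Pick nodes $o\in S$ and $o'\notin S$, and make the following replacements:

- replace the closing arc $(i,j)$ of $H_\pi$ by $(i,o')$ and $(o,j)$;
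- replace the closing arc $(i,j)$ of $H_{\bar\pi}$ by $(i,o)$ and $(o',j)$.

Each new arc receives the weight and flow of the contribution it replaces, and loops are discarded. The conditions $z_{ij}\in x_{ij}Z$ still hold because $Z$ is convex.

Only the degrees and supplies of $o$ and $o'$ can change. Before loops are discarded, each of these nodes gains $1/2$ in both in-degree and out-degree, so $x$ is balanced. Their supplies change by $\pm\frac12\sum_\pi\mu_\pi(w_\pi-w_{\bar\pi})$, which is zero by (4.1). Thus $x\in P(Z,D)$.

No new arc crosses the cut. The only arcs still leaving $S$ come from the tours $H_\pi$, and their total weight is $1/2$. □

**Corollary 1.** *Consider a valid flow system with $k$ commodities.*

*(a) If it implies CUT whenever $|S|\le s$, where $s\le n-1$, then $k\ge s$. If it implies CUT whenever $2\le|S|\le s$, where $s\le n-2$, then $k\ge s-1$.*

*(b) If $k\le n-2$, then for some cardinality it fails to imply CUT for more than a fraction $2^{-k-2}$ of the sets.*

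*(c) If $n\ge20$ and $k\le n/2-1$, then some $x\in P(Z,D)$ has all degrees equal to $1+2/n$ and has $x(\delta^+(S))=1/2$ for a set with $n/4\le|S|\le3n/4$.*

**Proof.** For (a), apply Theorem 2 to the partition into single nodes, with $r=1$ or $r=2$.

For (b), take $r=1$ and a uniformly random partition into $k+2$ parts of fixed sizes. It has fewer than $2^{k+2}$ nonempty proper unions, each uniform among the sets of its size. For every outcome, CUT is not implied for at least one of them.

For (c), take single nodes as parts and $r=\lceil n/4\rceil$. Average the construction over all choices of $o$ and $o'$. Both sides have at least $n/4$ nodes, so every degree is at most $1+2/n$.

To raise the degree of a node $v$, take an arc $(i,j)$ on its side of the cut that avoids $v$. Move part of its weight, with the same proportion of its flow, to $(i,v)$ and $(v,j)$. The supplies, the cut and all other degrees are unchanged. Each side has internal weight at least $n/4-1\ge4$, of which at most $2.2$ meets $v$. The required increase is at most $1.1$, so every degree can be raised in turn to $1+2/n$. □

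We add three remarks.

- Parts (a) and (b) match Theorem 1 up to polylogarithmic factors in $n$, the latter for $\varepsilon\ge2^{-n}$.
- Dividing the point in (c) by $1+2/n$ gives a solution of (1.1) and of the system $((1+2/n)Z,D)$ with a cut below $1/2$. Any benefit of the degree equations beyond $1/2$ therefore disappears when capacities are scaled by $1+2/n$.
- The value $1/2$ is best possible for $(n-1)/2\le k\le n-2$. Divide the nodes $2,\dots,n$ into $k$ groups of size at most two, take $Z=[0,1]^k$, and let each commodity send half a unit from node 1 to every member of its group.

### 4.2. Far fewer commodities

For much smaller $k$, a different argument finds a cut of value close to zero. It uses two lemmas proved in Appendix A.

**Theorem 3.** *There is an absolute constant $C$ such that every valid flow system with $k$ commodities has a point $x\in P(Z,D)$ and a nonempty proper set $S$ with*

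$$x(\delta^+(S))\le C(k\log n)^2n^{-1/4}.$$

**Proof.** We may assume $k\le n$. Choose an integer $L=O(k\log n)$ with $2^L>2(3Ln^3)^k$, and put $\alpha=C_0L^2n^{-1/4}$ for a large constant $C_0$. Suppose that every cut has value at least $\alpha$ throughout $P(Z,D)$. Validity gives $\alpha\le1$.

*Step 1: multipliers.* Fix a solution of (1.5) for every tour. Shrink $Z$ to the convex hull of the flows on the arcs of these tours, and $D$ to the convex hull of their supply vectors. This preserves validity and our assumption. Let $B=Z-Z$. Every $y\in D$ now satisfies $y_i\in B$ and $\sum_i y_i=0$. Write $y(S)=\sum_{i\in S}y_i$, and give the span of $B$ the norm $\|p\|=\max_{w\in B}p\cdot w$.

Two opposite arcs of weight $\theta$ can transfer any vector of $\theta B$ between their ends. If $y\in D$ and $y(S)\in\theta B$, use such pairs to collect the supplies on each side at one node, and join these two nodes by a pair of weight $\theta$. This gives a point of $P(Z,D)$ with cut value $\theta$, so $\theta\ge\alpha$. By separation, there is a vector $p(S)$ of norm at most 1 with $p(S)\cdot y(S)\ge\alpha$ for all $y\in D$.

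Round these vectors to an $n^{-3}$-net of the unit ball with at most $(3n^3)^k$ points. The last inequality remains true with $\alpha/2$ in place of $\alpha$. Given weights $\lambda_S\ge0$, put $W_i=\sum_{S\ni i}\lambda_Sp(S)$. For any tour $H$, with its fixed solution $(z,y)$, and any $z_0\in Z$,

$$\frac\alpha2\sum_S\lambda_S\le\sum_iW_i\cdot y_i=\sum_{(i,j)\in H}(W_i-W_j)\cdot(z_{ij}-z_0)\le\sum_{(i,j)\in H}\|W_i-W_j\|. \tag{4.2}$$

We shall construct weights and a tour that violate (4.2).

*Step 2: families with a common multiplier.* Put

$$\beta=\alpha/8,\qquad t=\lceil C_1L^2/\beta\rceil,\qquad J=\lfloor\tfrac14\sqrt{n/L}\rfloor,$$

where $C_1$ is a large constant chosen before $C_0$. Start with $U=V\setminus\{1\}$ and proceed in rounds, deleting nodes from $U$. We check below that at most $n/2$ nodes are deleted.

In each round, consider a random subset of $U$ containing each node independently with probability $\beta$. It is nonempty with probability at least $1/2$. Hence some family $\mathcal F$ of nonempty subsets of $U$, all with the same multiplier $p$, has probability at least $e^{-L}$. We identify sets with their incidence vectors. Rounds are of two kinds.

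- The round is *ordinary* if $p$ is within $n^{-3}$ of a combination, with coefficients in $\{0,\pm1\}$, of the multipliers of earlier special rounds. Let $m\in\operatorname{conv}\mathcal F$ be the mean of the random subset conditioned on $\mathcal F$. Charge $|m_i-\beta|$ to each $i\in U$, and delete the nodes whose accumulated charge is at least 1.
- Otherwise the round is *special*. Apply Lemma A.2 to $\mathcal F$ and delete the resulting set $G$.

Stop after $J$ ordinary rounds.

There are fewer than $L$ special rounds. Otherwise the first $L$ special multipliers would have $2^L$ subset sums, pairwise more than $n^{-3}$ apart, in a ball of radius $L$. Comparing volumes allows at most $(3Ln^3)^k$ such points. Special rounds therefore delete

$$O\big(Ln/\sqrt{t\beta}+L^2t^3\big)=O\big(n/\sqrt{C_1}+C_1^3L^8/\alpha^3\big)$$

nodes. Since $\alpha^3\ge\alpha^4=C_0^4L^8/n$, this is at most $n/4$ for suitable constants.

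By Lemma A.1 and the Cauchy–Schwarz inequality, an ordinary round charges at most $\sqrt{nL}$ in total. Ordinary rounds thus delete at most $n/4$ nodes as well. No node accumulates a charge above 2.

*Step 3: cancellation.* Index ordinary rounds by $a$ and special rounds by $b$, and write $U_a,U_b$ for the set $U$ at the start of a round. Let $\gamma_{ab}\in\{0,\pm1\}$ be the coefficients used in round $a$, with $\gamma_{ab}=0$ if $b$ comes later. Thus $U_a\subseteq U_b\setminus G_b$ whenever $\gamma_{ab}\ne0$.

Let $\beta_b$ be the center given by Lemma A.2. Since charges are at most 2, that lemma provides $m^b\in\operatorname{conv}\mathcal F_b$ with

$$m^b_i=\beta_b-\frac1{8t}\sum_{a:\,i\in U_a}\gamma_{ab}(m^a_i-\beta)\qquad\forall i\in U_b\setminus G_b.$$

Express each $m^a$ and $m^b$ as a convex combination of sets of its family. Add these combinations, with factor 1 for ordinary rounds and $8t$ for special rounds. The resulting weights satisfy $\sum_S\lambda_S\ge J$, and

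$$W_i=\beta\sum_{a:\,i\in U_a}p_a+8t\sum_{b:\,i\in U_b\setminus G_b}\beta_bp_b+8t\sum_{b:\,i\in G_b}m^b_ip_b+\eta_i,\qquad\|\eta_i\|\le2n^{-3}.$$

Let $H$ visit node 1, then the deleted nodes in order of deletion, and then the remaining nodes. Within each $G_b$, order the nodes by $m^b_i$. Every $U_a$ and every $U_b\setminus G_b$ is a segment of $H$. Along $H$, the first sum therefore has total variation at most $2\beta J$, and each of the next two has total variation at most $16tL$. Inequality (4.2) gives

$$\alpha J/2\le\alpha J/4+32tL+1.$$

Hence $\alpha^2=O(L^3/J)=O(L^{7/2}n^{-1/2})$, with a constant independent of $C_0$. This contradicts the choice of $\alpha$ when $C_0$ is large. □

## 5. Consequences for LP bounds

The worst case for a fixed system is very different from the behavior of a random system on a fixed instance.

**Proposition 3.** *(a) For a valid flow system with $k\le n-2$ commodities, the relaxation $\min\{c\cdot x:x\in P(Z,D)\}$ has integrality gap at least*

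$$\max\{2,\ n^{1/4}/(C(k\log n)^2)\}$$

*over symmetric metric costs.*

*(b) There is a distribution of valid flow systems with $O(\log^3n)$ commodities such that, for every fixed cost vector, the relaxation with (1.1) added has exactly the DFJ value with probability at least $1-1/n$.*

**Proof.** For (a), take $S$ and $x$ from Theorem 2 or 3. Give cost 1 to the arcs crossing the cut and cost $\varepsilon\le1$ to the others. Every tour costs at least 2, while $c\cdot x\to2x(\delta^+(S))$ as $\varepsilon\to0$.

For (b), draw $18\ell$ samples at each level $j\le\ell$, where $\ell=\lceil\log_2n\rceil$. By Proposition 2, the resulting relaxation contains the DFJ relaxation. By LP duality, at most $n^2$ CUT constraints suffice to attain the DFJ value for the given costs. By (3.4), each is missed with probability at most $n^{-3}$. □

The difficult instance in (a) must therefore depend on the system. Tests on a fixed library of moderate size would be unlikely to distinguish the systems in (b) from Claus's model by their bounds.

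## 6. Conclusions

Local inequalities in the position variables cannot replace the CLIQUE constraints beyond three nodes. Commodities that share capacities can do so, at a cost nearly linear in the size of the sets covered. For flow systems that imply the CUT constraints without the degree equations, this cost is optimal up to a factor $O(\log^2n)$, and covering all sets takes exactly $n-1$ commodities.

Our lower bounds do not cover arbitrary extended formulations or coupling sets that depend on the arc. They cover exact degree equations only after the small change of capacities described in Section 4.1. We leave open whether a formulation outside this class can imply all CUT constraints with subcubic size. We also leave open whether the bound of Theorem 3 can be improved to $O(k/n)$, which would match the guarantee obtained by serving $k$ groups of nodes with one commodity each.

## Appendix A. Lemmas for Theorem 3

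The first lemma is standard.

**Lemma A.1.** *Let $X$ have independent coordinates in $[0,1]$, and let $E$ be an event of probability at least $e^{-K}$. Then $\|\mathbb E[X\mid E]-\mathbb EX\|_2^2\le K/2$.*

**Proof.** Let $\Delta$ be the difference of the means. Jensen's inequality and Hoeffding's lemma give

$$4\|\Delta\|_2^2\le\ln\mathbb E\big[e^{4\Delta\cdot(X-\mathbb EX)}\mid E\big]\le K+2\|\Delta\|_2^2.\qquad\square$$

The second is in the spirit of Szarek and Talagrand (1989). Its proof uses a weighted form of the shattering arguments of Pajor (1985) and Haussler and Long (1995).

**Lemma A.2.** *Let $|U|\le n$, $0<\beta\le1/2$ and $L\ge1$, and let $t\ge1/\beta$ be an integer. Suppose $\mathcal F\subseteq\{0,1\}^U$ has probability at least $e^{-L}$ when the coordinates are independently 1 with probability $\beta$. Then there are a center $\beta'\in[0,1]$ and a set $G\subseteq U$ of size $O(n/\sqrt{t\beta}+Lt^3)$ such that every vector in*

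$$[\beta'-1/(4t),\ \beta'+1/(4t)]^{U\setminus G}$$

*is the restriction of a point of $\operatorname{conv}\mathcal F$.*

**Proof.** Let $\mu$ be the binomial distribution with parameters $t,\beta$, and let $\mathcal E$ be the set of sums of $t$ members of $\mathcal F$. Then $\mu^U(\mathcal E)\ge e^{-tL}$. On $\Theta=\{*,\frac12,\frac32,\dots,t-\frac12\}$ define

$$\nu(*)=\max_a\mu(a)=O(1/\sqrt{t\beta}),\qquad\nu(a+\tfrac12)=\min\{\mu(a),\mu(a+1)\}.$$

Since $\mu$ is unimodal, $\nu$ is a probability distribution, and every nonempty $I\subseteq\{0,\dots,t\}$ satisfies

$$\mu(I)\le\nu(*)+\nu\{\theta:\min I<\theta<\max I\}. \tag{A.1}$$

Say that $\mathcal E$ *shatters* $\theta\in\Theta^U$ if, for every choice of "above" or "below" at the unstarred coordinates, some member of $\mathcal E$ lies on all the chosen sides of $\theta$. We claim that the shattered vectors have $\nu^U$-measure at least $\mu^U(\mathcal E)$.

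We prove this for every $\mathcal E\subseteq\{0,\dots,t\}^U$ by induction on $|U|$, the case $U=\emptyset$ being immediate. Let $\mathcal E_a$ be the slice with first coordinate $a$. For a vector $\theta'$ on the remaining coordinates, let $I(\theta')$ be the set of $a$ for which $\mathcal E_a$ shatters $\theta'$. If $I(\theta')$ is nonempty, then $\mathcal E$ shatters $(*,\theta')$, and also $(\theta_1,\theta')$ whenever $\min I(\theta')<\theta_1<\max I(\theta')$. By (A.1), the measure of the shattered vectors is at least

$$\mathbb E_{\theta'}\,\mu(I(\theta'))=\sum_a\mu(a)\Pr[\mathcal E_a\text{ shatters }\theta']\ge\mu^U(\mathcal E).$$

This proves the claim.

Put $R=6n\nu(*)+3tL$. By the Chernoff bound, a random $\theta$ has at least $R$ stars with probability at most $2^{-R}\le e^{-tL}/2$. Hence there is a set $G_0$ with $|G_0|<R$ such that, given that the starred coordinates are exactly $G_0$, shattering has probability at least $e^{-tL}/2\ge e^{-2tL}$.

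Given this set of stars, the other coordinates are independent, with a common mean $t\beta'$. Let $\hat\theta$ be their mean vector after also conditioning on shattering. Lemma A.1, applied to $\theta/t$, gives

$$\sum_{i\notin G_0}(\hat\theta_i-t\beta')^2\le Lt^3.$$

Form $G$ by adding to $G_0$ the at most $16Lt^3$ coordinates with $|\hat\theta_i-t\beta'|>1/4$.

Let $Q$ be the projection of $\operatorname{conv}\mathcal E$ onto $U\setminus G_0$. If $\theta$ is shattered and has star set $G_0$, then every linear functional $w$ has maximum at least $w\cdot\theta+\|w\|_1/2$ on $Q$. Thus $Q$ contains the cube of half-width $1/2$ around $\theta$, and by convexity also the one around $\hat\theta$. Its projection onto $U\setminus G$ contains the cube of half-width $1/4$ around $t\beta'\mathbf 1$. Dividing by $t$ completes the proof. □
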